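# A correlation inequality for infinitely divisible vectors and for sums of independent vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X(t)$ be any symmetric Lévy process in $\mathbb R^n$, and let $K_1,\dots,K_m$ be closed symmetric convex sets. We prove that
$$P\big(X(1/12)\in K_1\cap\dots\cap K_m\big)\ \ge\ \prod_{j=1}^m P\big(X(1)\in K_j\big).$$
Some change of time is necessary: the inequality is false in general with any number greater than $1/2$ in place of $1/12$. The same inequality holds for every sum of independent symmetric random vectors if, on the left, each summand is retained independently with probability $1/20$. Both results extend to arbitrary Borel sets $A_j$ on the right, with the sets $\frac12(A_j-A_j)$ on the left. In particular, for every $p<0$,
$$\mathbb E\,\big(\max_i|X_i(1/12)|\big)^p\ \ge\ \mathbb E\,\big(\max_i|Y_i|\big)^p,$$
where $Y$ is obtained from $X(1)$ by making any number of blocks of coordinates independent.

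## 1. Introduction

Let $\mu$ be a centered Gaussian measure on $\mathbb R^n$. The Gaussian correlation inequality, proved by Royen [20], says that
$$\mu(K_1\cap\dots\cap K_m)\ge\mu(K_1)\cdots\mu(K_m) \tag{1}$$
for all closed symmetric convex sets $K_j$. Equivalently, the maximum of several norms of jointly Gaussian vectors is stochastically largest when the vectors are independent.

Before (1) was known, Koldobsky [10] obtained an inequality of this type for a symmetric stable vector $X$. Let $Y$ be obtained from $X$ by making two complementary blocks of coordinates independent. He proved that $\mathbb Ef(X)\ge\mathbb Ef(Y)$ for a class of homogeneous positive definite functions $f$ which are even in each block. This class contains $(\max_i|x_i|)^p$ for $-n<p<-n+1$; see also [11], [12]. Later Eskenazis, Nayar and Tkocz [6] deduced from Royen's theorem that (1) holds for products of Gaussian mixtures and for all symmetric stable laws.

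Koldobsky's argument needs much less than stability. Every symmetric infinitely divisible law has a characteristic function $e^{-\psi}$ with
$$\psi(\xi+\eta)+\psi(\xi-\eta)\le2\psi(\xi)+2\psi(\eta),$$
because this is true for $1-\cos$ and for quadratic forms. For continuous positive definite $f$, even in each block, his proof uses nothing else. This suggests a correlation inequality for convex sets under all such laws.

These laws need not be Gaussian mixtures or unimodal, and they may be supported by a lattice. In fact (1) fails for them, already for two strips in the plane (Proposition 2). We show that it is restored by a change of time which does not depend on the law, the dimension or the number of sets.

Throughout, $X(t)$, $t\ge0$, is a symmetric Lévy process in $\mathbb R^n$, so that $X(1)$ is an arbitrary symmetric infinitely divisible vector. We prove that
$$P\big(X(1/12)\in K_1\cap\dots\cap K_m\big)\ge\prod_{j=1}^m\ \sup_{a\in\mathbb R^n}P\big(X(1)\in a+K_j\big). \tag{2}$$
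This is the case $A_j=a_j+K_j$, $B_j=K_j$ of a statement which needs no convexity.

**Theorem 1.** *Let $A_j,B_j$, $1\le j\le m$, be Borel subsets of $\mathbb R^n$ such that*
$$\tfrac12(A_j-A_j)\subset B_j. \tag{3}$$
*Then, for every symmetric Lévy process and every $0<t\le1/12$,*
$$P\big(X(t)\in B_1\cap\dots\cap B_m\big)\ge\prod_{j=1}^mP\big(X(1)\in A_j\big).$$

For general sums, the change of time is replaced by random deletion of summands. By *selectors with mean $t$* we mean independent $\{0,1\}$-valued variables with mean $t$, independent of all other variables under discussion.

**Theorem 2.** *Let $A_j,B_j$ be Borel sets satisfying (3). Let $\xi_1,\dots,\xi_N$ be independent symmetric random vectors in $\mathbb R^n$, and let $\delta_i$ be selectors with mean $t\le1/20$. Then*
$$P\Big(\sum_i\delta_i\xi_i\in B_1\cap\dots\cap B_m\Big)\ge\prod_{j=1}^mP\Big(\sum_i\xi_i\in A_j\Big).$$
*Without the symmetry assumption, the same is true with $\frac12(\xi_i-\xi_i')$ in place of $\xi_i$ on the left, where $(\xi_i')$ is an independent copy of $(\xi_i)$.*

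Both theorems follow from one coupling of measures on the discrete cube, constructed in Section 2. Neither Royen's theorem nor positive definiteness is used. In Section 4 we derive Koldobsky's inequality for the maximum, with the change of time, for all symmetric infinitely divisible vectors, all negative exponents and any number of blocks.

Theorem 1 also gives information about the Gaussian measure which is not contained in (1). For arbitrary compact sets $A_j$,
$$\mu\Big(\sqrt3\,\bigcap_{j}(A_j-A_j)\Big)\ge\prod_j\mu(A_j). \tag{4}$$
For convex sets and Gaussian or stable laws, our constant is of course worse than the exact one in [20], [6]. We do not determine the best constant in Theorem 1, but we show that it lies between $1/12$ and $1/4$.

Gaussian correlation inequalities with a dilation were studied in [21], [15], [8], and general measures satisfying (1) in [14]. Recent extensions of Royen's theorem for Gaussian measures can be found in [19], [17], [3]. We know of no earlier inequality like (2) for general infinitely divisible laws or Rademacher sums.

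## 2. Common differences of random sign vectors

All random variables in this section take finitely many values. We write $H$ for Shannon entropy, with natural logarithms, and $D(\pi\|\rho)=\sum\pi\log(\pi/\rho)$ for relative entropy. A random variable may stand in place of its law.

We use the chain rule, the joint convexity of $D$, and the fact that applying the same map to both measures does not increase $D$; see [4, Chapter 2]. In particular, if $W\in F$ almost surely, then
$$D(W\|\rho)\ge\log\frac1{\rho(F)}. \tag{5}$$
The uniform measure on a cube $\{-1,1\}^S$ is denoted by $u$, and $\varepsilon_i$ are independent fair signs.

The relative entropy of a sign with mean $b$ with respect to a fair sign is
$$d(b)=\frac{1+b}2\log(1+b)+\frac{1-b}2\log(1-b)=\sum_{k\ge1}\frac{b^{2k}}{2k(2k-1)}.$$
Since $d(1)=\log2$, the series gives
$$\frac{b^2}2\le d(b)\le b^2\log2,\qquad|b|\le1. \tag{6}$$

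Let $\tau$ be the measure on $\{-1,0,1\}$ with $\tau(0)=1/2$ and $\tau(\pm1)=1/4$. Let $\rho$ be the following law of a column $(T,Z^1,\dots,Z^m)$. The variable $T$ has law $\tau$. If $T\ne0$, all the $Z^j$ equal $T$. If $T=0$, they are independent fair signs.

We first change the means of the $Z^j$ at a controlled cost.

**Lemma 1.** *For any $b_1,\dots,b_m\in[-1,1]$ there is a law $\pi$, absolutely continuous with respect to $\rho$, under which $\mathbb EZ^j=b_j$ for every $j$ and*
$$D(\pi^T\|\tau)+D(\pi\|\rho)\le3\sum_jd(b_j). \tag{7}$$
*Here $\pi^T$ is the law of $T$ under $\pi$.*

**Proof.** Put $s=\max(1/2,|b_1|,\dots,|b_m|)$. Let $T=0$ with probability $s$, and let $T=\pm1$ with probability $(1-s)/2$ each. If $T\neq0$, put $Z^j=T$ for all $j$. If $T=0$, let the $Z^j$ be independent signs with means $b_j/s$. Then $\mathbb EZ^j=b_j$, and the left side of (7) equals
$$2d(2s-1)+\sum_js\,d(b_j/s).$$
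By (6), for every $j$,
$$s\,d(b_j/s)\le2b_j^2\log2\le4\log2\cdot d(b_j)\le3d(b_j). \tag{8}$$
This proves the lemma if $s=1/2$.

If $s>1/2$, choose an index $j$ with $|b_j|=s$ and use (8) for all the other indices. It remains to check that
$$g(s)=3d(s)-2d(2s-1)-s\log2\ge0,\qquad 1/2\le s\le1.$$
We have $g(1)=0$, and $g(1/2)\ge\frac38-\frac12\log2>0$ by (6). Also
$$g''(s)=\frac3{1-s^2}-\frac2{s(1-s)}=\frac{s-2}{s(1-s^2)}<0.$$
Thus $g$ is concave, and hence non-negative on the whole interval. $\square$

**Lemma 2.** *Let $S$ be a finite set, and let $\nu_1,\dots,\nu_m$ be probability measures on $\{-1,1\}^S$. There are random vectors $T\in\{-1,0,1\}^S$ and $Z^1,\dots,Z^m$ such that $Z^j$ has law $\nu_j$, $Z_i^j=T_i$ whenever $T_i\ne0$, and*
$$D(T\|\tau^{\otimes S})+D\big((T,Z^1,\dots,Z^m)\|\rho^{\otimes S}\big)\le3\sum_jD(\nu_j\|u).$$

**Proof.** Order $S$, and construct the columns $(T_i,Z_i^1,\dots,Z_i^m)$ one at a time. Suppose that the columns preceding $i$ have been chosen. Let $b_{ij}$ be the conditional mean of the $i$-th coordinate under $\nu_j$, given that the earlier coordinates equal $Z_l^j$, $l<i$. Choose the $i$-th column according to the law $\pi_i$ which Lemma 1 assigns to $b_{i1},\dots,b_{im}$.

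Given all the earlier columns, $Z_i^j$ has the conditional law prescribed by $\nu_j$. By induction, the conditional means are defined almost surely, and $Z^j$ has law $\nu_j$. The chain rule gives
$$D(\nu_j\|u)=\sum_i\mathbb E\,d(b_{ij}),\qquad D\big((T,Z^1,\dots,Z^m)\|\rho^{\otimes S}\big)=\sum_i\mathbb E\,D(\pi_i\|\rho).$$
The law of $T_i$ given $T_l$, $l<i$, is a conditional average of the laws $\pi_i^T$. Therefore the chain rule and convexity give
$$D(T\|\tau^{\otimes S})\le\sum_i\mathbb E\,D(\pi_i^T\|\tau).$$
Now sum (7) over $i$. $\square$

The next statement is the main step. The coefficient $3$ of Lemma 2 is brought down to $1$ by applying that lemma to only a random third of the coordinates.

Denote by $\lambda$ the law of $(\delta_i\varepsilon_i)_{i\le N}$, where the $\delta_i$ are selectors with mean $1/12$.

**Proposition 1.** *Let $\nu_1,\dots,\nu_m$ be any probability measures on $\{-1,1\}^N$. On one probability space there are random vectors $\Delta$, $Z^j$, $\tilde Z^j$ such that both $Z^j$ and $\tilde Z^j$ have law $\nu_j$,*
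$$\tfrac12(Z^j-\tilde Z^j)=\Delta\quad\text{for every }j,$$
*and*
$$D(\Delta\|\lambda)\le\sum_jD(\nu_j\|u).$$

**Proof.** For $S\subset\{1,\dots,N\}$, let $\nu_j^S$ be the marginal of $\nu_j$ on $S$. Put
$$k_j(S)=D(\nu_j^S\|u)=|S|\log2-H(\nu_j^S),\qquad k_j=D(\nu_j\|u).$$

Fix $S$ for the moment. Apply Lemma 2 to the measures $\nu_j^S$, obtaining $T$ and $Z_S^1,\dots,Z_S^m$. Given these vectors, choose $V^j\in\{-1,1\}^{S^c}$, independently for different $j$, according to the conditional law of the remaining coordinates under $\nu_j$ given $Z_S^j$. Then $Z^j=(Z_S^j,V^j)$ has law $\nu_j$. Put
$$J=\{i\in S:T_i\ne0\},\qquad U^j=Z_S^j-T,\qquad U=(U^j)_j,\qquad V=(V^j)_j.$$
Each $U^j$ vanishes on $J$ and takes the values $\pm1$ on $S\setminus J$. In particular, $U$ determines $J$.

Let $\tilde T$ be a conditionally independent copy of $T$ given $(U,V)$, and put $\tilde Z^j=(\tilde T+U^j,V^j)$. The triples $(T,U,V)$ and $(\tilde T,U,V)$ have the same law. Hence $\tilde Z^j$ has law $\nu_j$, and $\tilde T$ has the same support $J$ as $T$. The vector
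$$\Delta=\tfrac12(Z^j-\tilde Z^j)=\big(\tfrac12(T-\tilde T),0\big)$$
does not depend on $j$.

We compare the law of $(T,\tilde T)$ with the following measure $R$. Choose a uniformly random subset of $S$, and then two independent fair sign vectors supported on that subset. Write
$$a=|S|\log2,\qquad h=\mathbb E|J|\,\log2.$$
The measures $\tau^{\otimes S}$, $\rho^{\otimes S}$ and $R$ give a configuration with support $J$ the masses $2^{-|S|-|J|}$, $2^{-|S|-|J|-m(|S|-|J|)}$ and $2^{-|S|-2|J|}$, respectively. Consequently,
$$\begin{aligned}
D_1&:=D(T\|\tau^{\otimes S})=a+h-H(T),\\
D_2&:=D\big((T,Z_S^1,\dots,Z_S^m)\|\rho^{\otimes S}\big)=a+h+m(a-h)-H(T,U),\\
D_3&:=D\big((T,\tilde T)\|R\big)=a+2h-H(T,\tilde T).
\end{aligned}$$

Put $M=H(V)-H(V\mid T,U)$. By conditional independence and subadditivity of entropy,
$$\begin{aligned}
H(\tilde T\mid T)&\ge H(\tilde T\mid T,U,V)=H(T\mid U,V)\\
&=H(T,U)+H(V\mid T,U)-H(U,V)\\
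&\ge H(T,U)-H(U)-M.
\end{aligned}$$
Moreover, $H(U)=H(J)+H(U\mid J)\le a+m(a-h)$. Substituting these two bounds, we get
$$D_3\le D_1+D_2+M. \tag{9}$$

By Lemma 2, $D_1+D_2\le3\sum_jk_j(S)$. By the construction of $V$, we have $H(V\mid T,U)=\sum_jH(V^j\mid Z_S^j)$, and so
$$M\le\sum_j\big[H(V^j)-H(V^j\mid Z_S^j)\big]=\sum_j\big[k_j-k_j(S)-k_j(S^c)\big].$$

Let $\lambda_S$ be the law of $\Delta$ when $(T,\tilde T)$ has law $R$. Under $\lambda_S$ the coordinates are independent. Those outside $S$ vanish, and those in $S$ equal $\pm1$ with probability $1/8$ each. It follows from (9) that
$$D(\Delta\|\lambda_S)\le D_3\le\sum_j\big[k_j+2k_j(S)-k_j(S^c)\big]. \tag{10}$$

Now assign each coordinate, independently and uniformly, to one of three sets $S,S',S''$, and perform the construction with this random $S$. The laws of $Z^j$ and $\tilde Z^j$ are still $\nu_j$, and the average of the measures $\lambda_S$ is $\lambda$. Subadditivity of entropy gives $k_j(S^c)\ge k_j(S')+k_j(S'')$, whence
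$$\mathbb E\,k_j(S^c)\ge2\,\mathbb E\,k_j(S).$$
Averaging (10) and using the joint convexity of $D$ completes the proof. $\square$

For $A\subset\mathbb R^n$ and $x_1,\dots,x_N\in\mathbb R^n$, consider the concentration function
$$Q_A(x_1,\dots,x_N)=\sup_{a\in\mathbb R^n}P\Big(a+\sum_i\varepsilon_ix_i\in A\Big).$$
The supremum is attained, since the probability takes only finitely many values. Conditioning on $\varepsilon_i$ and absorbing $\varepsilon_ix_i$ into $a$ shows that
$$Q_A\text{ does not decrease when some }x_i\text{ is deleted or replaced by }0. \tag{11}$$

**Corollary 1.** *Let $A_j,B_j$ satisfy (3), let $x_1,\dots,x_N\in\mathbb R^n$, and let $\delta_i$ be selectors with mean $t\le1/12$. Then*
$$P\Big(\sum_i\delta_i\varepsilon_ix_i\in\bigcap_jB_j\Big)\ge\prod_jQ_{A_j}(x_1,\dots,x_N).$$

**Proof.** We may assume that the right side is positive. First let $t=1/12$. Choose $a_j$ attaining the supremum in $Q_{A_j}$, and let $\nu_j$ be uniform on
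$$\Big\{z\in\{-1,1\}^N:\ a_j+\sum_iz_ix_i\in A_j\Big\}.$$
Then $D(\nu_j\|u)=\log(1/Q_{A_j})$. For the vector $\Delta$ of Proposition 1, the sum $\sum_i\Delta_ix_i$ is almost surely half the difference of two points of $A_j$, for every $j$. It therefore lies in $\bigcap_jB_j$, and (5) gives the result.

If $t<1/12$, write $\delta_i=\delta_i'\delta_i''$ with selectors of means $1/12$ and $12t$. Condition on the $\delta_i''$, apply the first case to the vectors $\delta_i''x_i$, and use (11). $\square$

**Remarks.** (i) The ingredients of the proof have the following sources. Building a coupling one coordinate at a time, and paying for it by the chain rule, is Marton's method [16]. Lemma 2 is related to reverse hypercontractivity [2], [18]. Subtracting two points which give the same observations is the idea of the partial coloring method of Beck [1] and Spencer [22]. Adding up the information in several randomized observations is the mechanism behind the subadditivity of Körner's graph entropy [13].

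The statement closest in form to Proposition 1 is a theorem of Courtade [3]. It says that centered measures $\nu_j$ on $\mathbb R^n$ have a common minorant in the convex order whose Gaussian relative entropy is at most the sum of theirs. Its proof uses Brownian motion.

(ii) For a single linear subspace, the comparison of signs with signs multiplied by selectors is a classical Fourier argument in Littlewood–Offord theory; see Kahn, Komlós and Szemerédi [9] and [23, Chapter 7].

The selectors in Corollary 1 cannot be omitted or exchanged for a dilation. Each of the two diagonals of the plane contains $(\varepsilon_1,\varepsilon_2)$ with probability $1/2$, while their intersection never contains it.

(iii) By Chernoff's bound, $N$ selectors with mean $1/12$ have sum at most $N/24$ with probability at most $e^{-N/96}$. Suppose that symmetric convex sets $K_j\subset\mathbb R^N$ satisfy $\prod_jP(\varepsilon\in K_j)>e^{-N/96}$. Then Corollary 1 shows that their intersection contains a vector with entries $0,\pm1$, more than $N/24$ of which are non-zero.

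## 3. Infinitely divisible vectors and sums of independent vectors

We now let the vectors $x_i$ be random. The probability that $\sum\varepsilon_ix_i$ belongs to a given set is not monotone in the list of vectors. This is why Corollary 1 was stated for concentration functions.

We use Harris's inequality [7], in the form given in [5]. If $F_1,\dots,F_m$ are bounded non-negative functions of finitely many independent real random variables, each non-increasing in every variable, then $\mathbb E\prod F_j\ge\prod\mathbb EF_j$. Combining a conditional correlation inequality with a monotonicity argument of this kind is also the plan followed in [6].

**Theorem 1.** *Let $A_j,B_j$ be Borel sets satisfying (3). For every symmetric Lévy process and every $0<t\le1/12$,*
$$P\Big(X(t)\in\bigcap_jB_j\Big)\ge\prod_jP\big(X(1)\in A_j\big).$$

**Proof.** Suppose first that
$$X(s)=\sum_{l=1}^r\ \sum_{i=1}^{N_l(s)}\varepsilon_{li}x_l, \tag{12}$$
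where the $x_l$ are fixed vectors and the $N_l$ are independent Poisson processes, independent of the signs. Let $F_j(n_1,\dots,n_r)$ be the value of $Q_{A_j}$ on the list containing $n_l$ copies of $x_l$ for each $l$. By (11), $F_j$ is non-increasing in each variable.

Retaining each summand of $X(1)$ independently with probability $t$ produces a vector with the law of $X(t)$. We condition on the numbers $N_l(1)$, apply Corollary 1, and then apply Harris's inequality:
$$\begin{aligned}
P\Big(X(t)\in\bigcap_jB_j\Big)&\ge\mathbb E\prod_jF_j\big(N_1(1),\dots,N_r(1)\big)\\
&\ge\prod_j\mathbb E\,F_j\big(N_1(1),\dots,N_r(1)\big)\ge\prod_jP\big(X(1)\in A_j\big).
\end{aligned}$$

Next we show that the theorem passes to limits. Suppose that it holds for processes $X^{(k)}$ whose characteristic exponents converge pointwise to the exponent $\psi$ of $X$. Then $X^{(k)}(s)\to X(s)$ in law for every $s$. By inner regularity we may assume that the $A_j$ are compact. Let $A_j^\eta$ be their closed $\eta$-neighborhoods, and put
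$$C_\eta=\bigcap_j\tfrac12(A_j^\eta-A_j^\eta).$$
The set $C_\eta$ is compact, and $A_j$ lies in the interior of $A_j^\eta$. Hence
$$\begin{aligned}
P(X(t)\in C_\eta)&\ge\limsup_kP\big(X^{(k)}(t)\in C_\eta\big)\\
&\ge\prod_j\liminf_kP\big(X^{(k)}(1)\in A_j^\eta\big)\ge\prod_jP\big(X(1)\in A_j\big).
\end{aligned}$$
As $\eta\downarrow0$, the sets $C_\eta$ decrease to $\bigcap_j\frac12(A_j-A_j)\subset\bigcap_jB_j$. Thus the theorem holds for $X$.

Every finite symmetric measure is a weak limit of finitely supported symmetric measures. So the theorem extends from the processes (12) to all symmetric compound Poisson processes. Finally, an arbitrary symmetric exponent $\psi$ is the pointwise limit of $k(1-e^{-\psi/k})$. The latter is the exponent of the compound Poisson process with rate $k$ and jumps distributed as $X(1/k)$. $\square$

For general sums there is no order on the values of a summand, and Harris's inequality does not apply. One more deletion of summands takes its place.

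**Lemma 3.** *Let $\xi_1,\dots,\xi_N$ be independent random vectors in $\mathbb R^n$, and let $\theta_i$ be selectors with mean $3/5$. Let $F_1,\dots,F_m$ be bounded non-negative Borel functions on $(\mathbb R^n)^N$, none of which decreases when an argument is replaced by $0$. Then*
$$\mathbb E\prod_jF_j(\theta_1\xi_1,\dots,\theta_N\xi_N)\ge\prod_j\mathbb E\,F_j(\xi_1,\dots,\xi_N).$$

**Proof.** Let $N=1$. If some $F_j(0)=0$, then $F_j\equiv0$ and there is nothing to prove. Otherwise we may normalize so that $F_j\le F_j(0)=1$. Put $w=\sum_j(1-\mathbb EF_j(\xi_1))$. Then $1-\mathbb E\prod_jF_j(\xi_1)\le\min(1,w)$, and therefore
$$\mathbb E\prod_jF_j(\theta_1\xi_1)\ge1-\tfrac35\min(1,w)\ge e^{-w}\ge\prod_j\mathbb E\,F_j(\xi_1).$$
The middle inequality follows from the convexity of $e^{-w}$ and from $3/5<1-1/e$.

For general $N$, condition on the first $N-1$ arguments and apply this case to the last one. The resulting functions $\mathbb EF_j(x_1,\dots,x_{N-1},\xi_N)$ again satisfy the hypothesis, so induction applies. $\square$

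**Proof of Theorem 2.** We may assume that the $A_j$ are compact. Then the functions $Q_{A_j}$ are Borel. Indeed, $Q_{A_j}\ge l2^{-N}$ means that the sets $A_j-\sum_iz_ix_i$ have a common point for some $l$ distinct sign vectors $z$, and this is a closed condition on $(x_i)$.

Write $\delta_i=\theta_i\delta_i'$, with selectors of means $3/5$ and $5t/3\le1/12$. Let $\eta_1,\dots,\eta_N$ be any independent symmetric vectors. We may replace $\eta_i$ by $\varepsilon_i\eta_i$ without changing the law. Conditioning on the vectors $\theta_i\eta_i$, and using Corollary 1 and then Lemma 3, we obtain
$$P\Big(\sum_i\delta_i\eta_i\in\bigcap_jB_j\Big)\ge\mathbb E\prod_jQ_{A_j}(\theta_1\eta_1,\dots,\theta_N\eta_N)\ge\prod_j\mathbb E\,Q_{A_j}(\eta_1,\dots,\eta_N).$$

It remains to check that $\mathbb EQ_{A_j}(\eta_1,\dots,\eta_N)\ge P(\sum\xi_i\in A_j)$. In the symmetric case we take $\eta_i=\xi_i$, and this follows by choosing $a=0$. In the general case we take $\eta_i=\frac12(\xi_i-\xi_i')$. The sum $\sum\xi_i$ has the law of
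$$\tfrac12\sum_i(\xi_i+\xi_i')+\sum_i\varepsilon_i\eta_i,$$
and the bound follows by conditioning on all the $\xi_i$ and $\xi_i'$. $\square$

The change of time in Theorem 1 cannot be avoided.

**Proposition 2.** *For every $t>1/2$ there are a symmetric compound Poisson process in $\mathbb R^2$ and two symmetric strips $K_1,K_2$ such that*
$$P\big(X(t)\in K_1\cap K_2\big)<P\big(X(1)\in K_1\big)\,P\big(X(1)\in K_2\big).$$
*For general sets, the conclusion of Theorem 1 fails for every $t>1/4$, already when $n=m=1$.*

**Proof.** Let $W,W'$ be independent continuous-time simple random walks on $\mathbb Z$ with jump rate $1$. As $s\to\infty$, we have $\sqrt{2\pi s}\,P(W(s)=k)\to1$ for each fixed $k$. Also, for a fixed integer $r\ge2$, the probability that $r$ divides $W(s)$ tends to $1/r$.

Put $X(s)=(W(\alpha s),W'(\beta s))$ and
$$K_1=\{(x,y):|x+y/r|\le1-1/r\},\qquad K_2=\{(x,y):|y|\le1/2\}.$$
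The only integer point of $K_1\cap K_2$ is the origin. For an integer $y$, there is one integer $x$ with $(x,y)\in K_1$ if $r$ divides $y$, and there are two otherwise. By Fatou's lemma,
$$\liminf_{\alpha\to\infty}\sqrt{2\pi\alpha}\,P(X(1)\in K_1)\ge2-P\big(r\text{ divides }W'(\beta)\big).$$
Consequently,
$$\limsup_{\beta\to\infty}\ \limsup_{\alpha\to\infty}\frac{P(X(t)\in K_1\cap K_2)}{P(X(1)\in K_1)P(X(1)\in K_2)}\le\frac1{t(2-1/r)}.$$
This is less than $1$ for large $r$.

For the second statement take $X(s)=W(\alpha s)$, $A_1=[0,1]$ and $B_1=[-1/2,1/2]$. The ratio of the two sides tends to $1/(2\sqrt t)$ as $\alpha\to\infty$. $\square$

For many laws the change of time can be exchanged for a dilation, so that the same law appears on both sides.

**Corollary 2.** *Let $0<q\le2$. Suppose that the Lévy measure of the symmetric process $X$ has, in polar coordinates, the form $r^{-1-q}g(r,\theta)\,dr\,d\sigma(\theta)$, where $g\ge0$ is non-increasing in $r$. The Gaussian part may be arbitrary. Then, for Borel sets satisfying (3),*
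$$P\Big(X(1)\in12^{1/q}\bigcap_jB_j\Big)\ge\prod_jP\big(X(1)\in A_j\big).$$

**Proof.** Put $\kappa=12^{1/q}$. The Lévy measure of $\kappa X(1)$ is $12r^{-1-q}g(r/\kappa,\theta)\,dr\,d\sigma(\theta)$, which dominates that of $X(12)$. Since $\kappa^2\ge12$, the Gaussian covariances are ordered in the same way. Thus $\kappa X(1)$ has the law of $X(12)$ plus an independent vector, and
$$P(X(1)\in A_j)\le\sup_aP\big(X(12)\in a+\kappa A_j\big).$$
Apply Theorem 1 to the process $X(12s)$ and the sets $a_j+\kappa A_j$, $\kappa B_j$, and take the supremum over the $a_j$. $\square$

This covers symmetric stable, tempered stable and truncated stable laws. The case $g=0$, $q=2$ is the inequality (4). We do not know whether one universal dilation can replace the change of time for all symmetric infinitely divisible laws.

## 4. Expectations of powers of norms

We return to the setting of [10]. Divide the coordinates of $\mathbb R^n$ into $m$ blocks, and write $x=(x^1,\dots,x^m)$. Let $Y$ have independent blocks, each distributed as the corresponding block of $X(1)$.

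On the $j$-th block fix a continuous quasi-norm $\|\cdot\|_j$ with
$$\|v+w\|_j\le C\big(\|v\|_j+\|w\|_j\big).$$
For norms, $C=1$. For $0<r\le\infty$ put
$$\|x\|=\Big(\sum_j\|x^j\|_j^r\Big)^{1/r},$$
with the maximum when $r=\infty$. The expectations below take values in $[0,\infty]$.

**Corollary 3.** *Let $X$ be a symmetric Lévy process, and let $0<t\le1/12$. Then*
$$\mathbb E\|X(t)\|^p\ge C^p\,\mathbb E\|Y\|^p\qquad\text{for every }p<0.$$
*The reverse inequality holds for every finite $p$ with $0<p\le r$.*

**Proof.** Apply Theorem 1 to $A_j=\{x:C\|x^j\|_j\le s_j\}$ and $B_j=\{x:\|x^j\|_j\le s_j\}$. This gives
$$P\big(\|X^j(t)\|_j\le s_j\text{ for all }j\big)\ge P\big(C\|Y^j\|_j\le s_j\text{ for all }j\big). \tag{13}$$
If $r=\infty$, take all the $s_j$ equal. Then $\|X(t)\|$ is stochastically smaller than $C\|Y\|$, which proves both claims.

If $r<\infty$, fix $z>0$ and integrate (13) with respect to the product of the measures $d(1-e^{-zs_j^r})$. We get
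$$\mathbb E\exp\big(-z\|X(t)\|^r\big)\ge\mathbb E\exp\big(-zC^r\|Y\|^r\big).$$
Up to positive constant factors, $y^{p/r}$ equals
$$\int_0^\infty e^{-zy}z^{-1-p/r}\,dz\quad\text{if }p<0,\qquad\int_0^\infty(1-e^{-zy})z^{-1-p/r}\,dz\quad\text{if }0<p<r.$$
These cases now follow from Tonelli's theorem. For $p=r$, use $(1-e^{-zy})/z\uparrow y$ as $z\downarrow0$. $\square$

Taking $r=\infty$ and the maximum norm on every block gives the inequality announced in the abstract.

**Corollary 4.** *For every symmetric Lévy process, every division of the coordinates into blocks, and every $p<0$,*
$$\mathbb E\,\big(\max_{i=1,\dots,n}|X_i(1/12)|\big)^p\ge\mathbb E\,\big(\max_{i=1,\dots,n}|Y_i|\big)^p.$$
*For every $p>0$ the inequality is reversed.*

## References

1. J. Beck, *Roth's estimate of the discrepancy of integer sequences is nearly sharp*, Combinatorica **1** (1981), 319–325.
2. C. Borell, *Positivity improving operators and hypercontractivity*, Math. Z. **180** (1982), 225–234.
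3. T. A. Courtade, *Convex-order minorants and Gaussian correlation inequalities*, arXiv:2612.29273.
4. T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.
5. J. D. Esary, F. Proschan and D. W. Walkup, *Association of random variables, with applications*, Ann. Math. Statist. **38** (1967), 1466–1474.
6. A. Eskenazis, P. Nayar and T. Tkocz, *Gaussian mixtures: entropy and geometric inequalities*, Ann. Probab. **46** (2018), 2908–2945.
7. T. E. Harris, *A lower bound for the critical probability in a certain percolation process*, Proc. Cambridge Philos. Soc. **56** (1960), 13–20.
8. P. Hitczenko, S. Kwapień, W. V. Li, G. Schechtman, T. Schlumprecht and J. Zinn, *Hypercontractivity and comparison of moments of iterated maxima and minima of independent random variables*, Electron. J. Probab. **3** (1998).
9. J. Kahn, J. Komlós and E. Szemerédi, *On the probability that a random $\pm1$-matrix is singular*, J. Amer. Math. Soc. **8** (1995), 223–240.
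10. A. Koldobsky, *A correlation inequality for the expectations of norms of stable vectors*, arXiv:math/9603209.
11. A. Koldobsky, *Positive definite distributions and subspaces of $L_{-p}$ with applications to stable processes*, Canad. Math. Bull. **42** (1999), 344–353.
12. A. Koldobsky and S. J. Montgomery-Smith, *Inequalities of correlation type for symmetric stable random vectors*, arXiv:math/9503212.
13. J. Körner, *Fredman–Komlós bounds and information theory*, SIAM J. Algebraic Discrete Methods **7** (1986), 560–570.
14. T. M. Lewis and G. Pritchard, *Correlation measures*, Electron. Comm. Probab. **4** (1999), 77–85.
15. W. V. Li, *A Gaussian correlation inequality and its applications to small ball probabilities*, Electron. Comm. Probab. **4** (1999), 111–118.
16. K. Marton, *A simple proof of the blowing-up lemma*, IEEE Trans. Inform. Theory **32** (1986), 445–446.
17. E. Milman, S. Nakamura and H. Tsuji, *The Gaussian conjugate Rogers–Shephard inequality*, arXiv:2602.07981.
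18. E. Mossel, R. O'Donnell, O. Regev, J. E. Steif and B. Sudakov, *Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality*, Israel J. Math. **154** (2006), 299–336.
19. S. Nakamura and H. Tsuji, *The Gaussian correlation inequality for centered convex sets and the case of equality*, preprint, 2025.
20. T. Royen, *A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions*, Far East J. Theor. Stat. **48** (2014), 139–145.
21. G. Schechtman, T. Schlumprecht and J. Zinn, *On the Gaussian measure of the intersection*, Ann. Probab. **26** (1998), 346–357.
22. J. Spencer, *Six standard deviations suffice*, Trans. Amer. Math. Soc. **289** (1985), 679–706.
23. T. Tao and V. Vu, *Additive Combinatorics*, Cambridge University Press, 2006.
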